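# On the Complexity of Learning Higher-Order Neurons from Exact Values: Order-Free Bounds Linear in the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order unit with $k$ monomials in $n$ variables computes a sparse polynomial. When its order is unrestricted, the known bound on the sample complexity of learning it grows like $n^2k^4$. We show that for learning from exact output values the dependence on $n$ is linear. With arbitrary real inputs, real weights, and integer exponents, the graph dimension and the optimal on-line mistake bound are at most $(k+1)^{O(k)}n$. Both are therefore $\Theta(n)$ for every fixed $k$. For floating-point weights with $p$-bit mantissas and unrestricted magnitude the bound is $O(nk^6\log(k+1)+kp)$.

The proofs replace Khovanskiĭ's theorem by uniform bounds for linear equations in multiplicative groups. They also show that over a field of characteristic zero an order-free mistake bound exists if and only if the field contains finitely many roots of unity. The results concern the number of examples and mistakes, not running time. For thresholded units we obtain a linear bound only under a restriction on the values taken before thresholding.

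## 1 Introduction

A higher-order, or sigma-pi, unit forms a weighted sum of monomials in its inputs. If the exponents are learned and no limit is placed on them, there are infinitely many monomials to choose from. It is then not obvious that any fixed number of examples is enough for learning.

Schmitt (2000) showed that it is. He treated the exponents as real parameters, as in the product units of Durbin and Rumelhart (1989), and applied the theorem of Khovanskiĭ (1991) on systems of exponential equations. For $k$ monomials in $n$ variables he obtained the upper bound $O(n^2k^4)$ on the pseudo dimension, against the lower bound $\Omega(nk)$. The square of $n$ comes from the quadratic exponent in Khovanskiĭ's bound and is present even when $k$ is a small constant.

Passing to real exponents discards one property of a higher-order unit: its exponents are integers. On any given inputs, the values of the monomials therefore lie in a multiplicative group of finite rank. In this article we use this property to determine the dependence on $n$ in the setting where the learner sees, and must predict, the exact output of the unit. For fixed $k$, accuracy, and confidence, $\Theta(n)$ random examples are necessary and sufficient for distribution-free learning. Moreover, $\Theta(n)$ mistakes are necessary and sufficient against an adversary. No restriction is imposed on the inputs, the weights, or the order.

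The main idea is to handle one example at a time. An example cuts a lattice of exponent vectors into cosets of smaller lattices. By a theorem of Evertse et al. (2002), the number of pieces is exponential only in the *loss of dimension*. Since the total loss is at most the number of exponents, the costs of all examples add up to a linear bound. As a by-product we obtain a single exponential bound for the integer solutions of systems of short exponential equations.

We fall short of a linear bound for the Vapnik-Chervonenkis (VC) dimension of general thresholded units. Our method concerns equations, and it applies to inequalities only when the outputs are confined to a finite set.

Section 2 introduces the terminology and reviews previous work. Upper bounds are derived in Section 3 and lower bounds in Section 4. Section 5 summarizes the results and lists open questions.

## 2 Higher-Order Units and Learning from Exact Values

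### 2.1 Units

Let $K$ be a field of characteristic zero. The main case is $K=\mathbb R$. We write $\omega$ for the number of roots of unity in $K$, so that $\omega=2$ for the reals. For $x\in K^n$ and $w\in\mathbb Z^n$ let $x^w=x_1^{w_1}\cdots x_n^{w_n}$, with the conventions $0^0=1$ and $0^a=0$ for $a\neq0$. The class $\mathcal H_{n,k}(K)$ consists of the functions

$$x\mapsto c_1x^{w_1}+\cdots+c_kx^{w_k},\qquad c_j\in K,\quad w_j\in\mathbb Z^n .$$

A threshold counts as one of the $k$ terms. The subclass $\mathcal H^p_{n,k}\subseteq\mathcal H_{n,k}(\mathbb R)$ has *floating-point weights*, that is, $c_j=a_j2^{e_j}$ with integers $e_j$ and integers $a_j$ satisfying $|a_j|<2^p$.

Applying a fixed injective activation function to the output changes none of the quantities defined next. Hence the results also cover higher-order sigmoidal units. Logarithms are to base 2.

### 2.2 Graph Dimension and Mistake Bound

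Given examples $(x_1,y_1),\ldots,(x_m,y_m)$, the *agreement set* of a function $f$ is $\{i:f(x_i)=y_i\}$.

**Definition.** *The* graph dimension $\mathrm{Gdim}(\mathcal F)$ *of a function class $\mathcal F$ is the largest $m$ for which there are $m$ examples such that every subset of $\{1,\ldots,m\}$ is the agreement set of some $f\in\mathcal F$. It is infinite if there is no largest $m$.*

This notion is due to Natarajan (1989). It is the VC dimension of the graphs of the functions. Under the usual measurability assumptions, the results of Blumer et al. (1989) imply the following for every input distribution and every target in $\mathcal F$. With probability at least $1-\delta$, every member of $\mathcal F$ that fits

$$O\big((\mathrm{Gdim}(\mathcal F)\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$$

random examples differs from the target on a set of probability at most $\varepsilon$.

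In on-line learning (Littlestone, 1988) the learner repeatedly receives an input $x$, predicts a value, and is then told $f(x)$, where $f\in\mathcal F$ is unknown. A prediction different from $f(x)$ is a *mistake*.

**Definition.** *The* mistake bound $\mathrm M(\mathcal F)$ *is the least $M$ such that some deterministic strategy makes at most $M$ mistakes for every $f\in\mathcal F$ and every sequence of inputs. It is infinite if there is no such $M$.*

### 2.3 Known Bounds

Karpinski and Werther (1993) proved that univariate polynomials with $k$ terms have VC dimension $\Theta(k)$, regardless of their degree. For several variables, Schmitt (2000, Corollary 8 and Theorem 17) obtained the pseudo dimension bound $O(n^2k^4)$ by the method of Karpinski and Macintyre (1997). The equation $f(x)=y$ is the conjunction of two inequalities, so this gives $\mathrm{Gdim}(\mathcal H_{n,k}(\mathbb R))=O(n^2k^4)$. Schmitt also gave a VC dimension bound that is linear in $nk$, but it grows with the logarithm of the largest exponent.

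The algorithm of Ben-Or and Tiwari (1988) needs no bound on the degree, but it chooses the inputs itself. We know of no earlier order-free mistake bound for sparse polynomials on arbitrary inputs in several variables.

On the arithmetic side, Laurent (1984) proved that the integer solutions of a system of purely exponential equations form finitely many cosets. Pillay (1998) related this kind of structure to stability in model theory, and Chase and Freitag (2019) related stability to on-line learning. Quantitative versions of Laurent's theorem are due to Evertse et al. (2002) and Amoroso and Viada (2009) for one linear equation, and to Rémond (2002) for subvarieties of a torus. When applied to a system as a whole, these bounds depend on the total number of terms in all its equations. We need a bound that depends only on the number of terms in each.

## 3 Upper Bounds

We begin in Section 3.1 with arbitrary weights. Section 3.2 improves the dependence on $k$ for floating-point weights. Sections 3.3 and 3.4 deal with product units and thresholded units. Throughout, for $t\ge2$ we put

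$$C(t)=(8t)^{9t^5}.$$

### 3.1 Units with Arbitrary Weights

**Theorem 1.** *Let $K$ be a field of characteristic zero with $\omega<\infty$ roots of unity. Then the graph dimension and the mistake bound of $\mathcal H_{n,k}(K)$ are at most*

$$3nk\,\log\big((\omega+1)\,C((k+1)!)\big).$$

*For $K=\mathbb R$ this is $(k+1)^{O(k)}n$.*

The proof has three steps. We first assign weights to cosets so that every nontrivial equation decreases the total weight. We then use these weights to count agreement sets. Finally, we use them as votes in an on-line strategy. Weighting by an exponential of the dimension is familiar from applications of Bézout's theorem (see Heintz, 1983). The voting follows the weighted majority method of Littlestone and Warmuth (1994), with splitting of voters as in Auer and Long (1999).

We need one result from number theory. It is due to Evertse et al. (2002), and the constant is that of Amoroso and Viada (2009, Theorem 6.2). The *rank* of an abelian group $\Gamma$ is the dimension of $\Gamma\otimes\mathbb Q$.

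**Theorem 2.** *Let $K$ be a field of characteristic zero, let $a_1,\ldots,a_s\in K^*$, and let $\Gamma\subseteq(K^*)^s$ be a subgroup of finite rank $r$. Then the equation*

$$a_1z_1+\cdots+a_sz_s=1$$

*has at most $(8s)^{4s^4(s+r+1)}$ solutions $z\in\Gamma$ for which no non-empty subsum on the left vanishes.*

Assume from now on in this section that $\omega<\infty$, and let $U=\{a^\omega:a\in K^*\}$. This group is torsion-free: if $a^\omega$ is a root of unity then so is $a$, and hence $a^\omega=1$. For $K=\mathbb R$ it is the group of positive reals.

Let $G$ be a torsion-free abelian group of finite rank $d$, for instance $\mathbb Z^d$. A *character* is a homomorphism $G\to U$. An *exponential sum with at most $t$ terms* is a $K$-linear combination of at most $t$ characters. A *coset* is a set $L=u_0+\Lambda$ with $\Lambda$ a subgroup of $G$, and $\dim L$ is the rank of $\Lambda$. For a given $t$ we write $C=C(t)$ and call $C^{\dim L}$ the *weight* of $L$.

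**Lemma 3.** *Let $E$ be an exponential sum with at most $t$ terms that does not vanish identically on the coset $L$. Then the zeros of $E$ in $L$ form a finite union of cosets of dimension less than $\dim L$ whose weights sum to at most $C^{\dim L}/8$.*

*Proof.* Let $L=u_0+\Lambda$. By combining characters that agree on $\Lambda$ and deleting zero terms we can write

$$E(u_0+v)=\sum_{i=1}^s a_i\chi_i(v)\qquad(v\in\Lambda),$$

where $1\le s\le t$, all $a_i$ are non-zero, and the $\chi_i$ are pairwise distinct on $\Lambda$.

For each zero $v$, the index set can be partitioned into blocks such that the sum over each block vanishes and no proper non-empty subsum of a block vanishes. Every block has at least two elements. There are at most $t^t$ partitions. Fix one whose blocks all have at least two elements, and consider the zeros that admit it.

Choose an index $i_B$ in each block $B$ and define the homomorphism

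$$\rho(v)=\big(\chi_i(v)/\chi_{i_B}(v)\big)_{B,\ i\in B\setminus\{i_B\}}\qquad(v\in\Lambda).$$

Its image is torsion-free because it lies in a power of $U$. It is nontrivial because the characters are distinct. Thus it has rank $r\geq1$, and each non-empty fiber of $\rho$ is a coset of dimension $\dim L-r$. Within a fiber, each block sum changes only by a non-zero factor. Hence a fiber containing one of the zeros under consideration consists entirely of zeros.

It remains to count these fibers. For a block $B$ of size $b$, the corresponding coordinates $z_i$ of $\rho(v)$ satisfy

$$\sum_{i\in B\setminus\{i_B\}}(-a_i/a_{i_B})\,z_i=1,$$

and no non-empty subsum vanishes. They range over a group of rank at most $r$. By Theorem 2 there are at most $(8t)^{4b^4(t+r)}$ possibilities for them.

The fourth powers of the block sizes sum to at most $t^4$, and $t+r\le2tr$. So the number of fibers is at most $(8t)^{8t^5r}$. Their total weight, divided by $C^{\dim L}$, is at most

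$$(8t)^{8t^5r}\,C^{-r}=(8t)^{-t^5r}\le(8t)^{-t}.$$

Summing over the partitions gives at most $8^{-t}\le1/8$. □

The lemma has the following consequence, which is the counterpart for integer unknowns of a solution set components bound.

**Corollary 4.** *The common zeros in $G$ of any family of exponential sums, each with at most $t$ terms, form a union of at most $C(t)^d$ cosets.*

*Proof.* We show by induction on $\dim L$ that the common zeros in a coset $L$ form a finite union of cosets of total weight at most $C^{\dim L}$. If every sum vanishes identically on $L$, take $L$ itself. Otherwise, apply Lemma 3 to a sum that does not, and apply the induction hypothesis to each piece. Finally, every coset has weight at least 1. □

For fixed $t$ this bound is $2^{O(d)}$. By comparison, Khovanskiĭ's bound for the nondegenerate real solutions of $d$ such equations with positive bases is $2^{O(d^2)}$ (see also Lotz and Natarajan, 2026). Exponential growth is necessary for $t\geq3$: the equations $\prod_{a=1}^{t-1}(2^{u_l}-2^a)=0$, for $l=1,\ldots,d$, have $t$ terms each and $(t-1)^d$ solutions in $\mathbb Z^d$.

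The *zero pattern* of a list of functions at a point is the set of indices of those that vanish there. Let $\Phi_e(m)=\sum_{i\le e}\binom mi$, with $\Phi_{-1}=0$.

**Lemma 5.** *A list of $m$ exponential sums, each with at most $t$ terms, has at most $C^e\Phi_e(m)$ zero patterns on a coset of dimension $e$.*

*Proof.* We use induction on $m$, the case $m=0$ being clear. If the last sum vanishes identically on the coset, it can be ignored.

Otherwise, there are at most $C^e\Phi_e(m-1)$ patterns at points where it is non-zero. By Lemma 3 its zeros lie in cosets of dimensions $e_\nu\le e-1$ with $\sum_\nu C^{e_\nu}\le C^e$. These contribute at most $C^e\Phi_{e-1}(m-1)$ patterns. The claim follows from $\Phi_e(m-1)+\Phi_{e-1}(m-1)=\Phi_e(m)$. □

We now describe the function classes to which these lemmas apply.

**Definition.** *A class $\mathcal F$ of $K$-valued functions has a* representation with $k$ terms, $N$ types, and rank $d$ *if there are a torsion-free abelian group $G$ of rank $d$ and functions $g_j^\tau(x,u)$, for $1\le j\le k$, $1\le\tau\le N$, and $u\in G$, with the following properties:*

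- *for fixed $j,\tau,x$, the function $u\mapsto g_j^\tau(x,u)$ is a constant multiple of a character, where the constant may be 0;*
- *every $f\in\mathcal F$ has the form $f(x)=\sum_jc_jg_j^\tau(x,u)$ for some type $\tau$, some $u\in G$, and some $c\in K^k$.*

*The representation has* fixed weights *if one can always take $c=(1,\ldots,1)$.*

In the next two lemmas we suppose that $\mathcal F$ has such a representation with $d\ge k\geq 1$. We put $t=k+1$ in the case of fixed weights and $t=(k+1)!$ otherwise, and we let

$$D=\log N+d\log C(t).$$

Since $\log C(t)\ge36(k+1)^5$, we have

$$2d(k+1)+12d\le D\qquad\text{and}\qquad k\log(8k)\le D/5. \tag{1}$$

**Lemma 6.** *On $m\ge d$ examples, the class $\mathcal F$ has at most $2^{D+d(k+1)}(em/d)^{2d}$ agreement sets. Consequently, $\mathrm{Gdim}(\mathcal F)\le3D$.*

*Proof.* Fix a type $\tau$. With fixed weights, an agreement set is a zero pattern of the $m$ sums $\sum_jg_j^\tau(x_i,u)-y_i$. These have at most $k+1$ terms each. By Lemma 5 there are at most $C^d\Phi_d(m)$ agreement sets of this type.

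With arbitrary weights, consider the vectors

$$a_i(u)=\big(g_1^\tau(x_i,u),\ldots,g_k^\tau(x_i,u),\,y_i\big)\in K^{k+1}.$$

The agreement set $I$ of the function with parameters $(u,c)$ consists of those $i$ for which $a_i(u)$ lies in the hyperplane $\{a:a\cdot(c,-1)=0\}$. Let $B\subseteq I$ index a basis of the span of these vectors. Then $|B|\le k$, and $i\in I$ if and only if $a_i(u)$ lies in the span of this basis.

The latter holds if and only if all maximal minors of the matrix formed by the basis and $a_i(u)$ vanish. There are at most $2^{k+1}$ such minors for each $i$. Each is an exponential sum in $u$ with at most $(k+1)!$ terms, because products of characters are characters.

Hence $I$ is determined by $B$ together with a zero pattern of at most $2^{k+1}m$ sums, and for the given examples these sums depend only on $\tau$ and $B$. By Lemma 5 there are at most $\Phi_k(m)\,C^d\,\Phi_d(2^{k+1}m)$ agreement sets of type $\tau$.

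The first claim now follows in both cases by summing over the types and using $\Phi_k(m)\le\Phi_d(m)\le(em/d)^d$ for $m\ge d$.

For the second claim, suppose that all $2^m$ subsets occur, where $m\geq d$. The elementary inequality

$$2\log(ez)\le z/2+6\qquad(z>0), \tag{2}$$

applied to $z=m/d$, yields $m\le D+d(k+1)+m/2+6d$. Together with (1) this gives $m\le3D$. □

**Lemma 7.** $\mathrm M(\mathcal F)\le3D$.

*Proof.* The learner keeps a finite list of weighted *states*. On each input, every state votes for at most one value. The learner predicts a value with the largest total weight of votes, or 0 if there are no votes. The list changes only after a mistake. Note that in the event of a mistake, the states that voted for the true value carry at most half of the total weight. Let $(\tau^*,u^*,c^*)$ be parameters of the target.

*Fixed weights.* A state is a pair $(\tau,L)$ and has weight $C^{\dim L}$. The initial states are the $N$ pairs $(\tau,G)$, of total weight $2^D$. On input $x$, a state votes for $y$ if $\sum_jg_j^\tau(x,u)-y$ vanishes identically on $L$.

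After a mistake with true value $y$, the states that voted for $y$ are kept. Every other state is replaced by the pieces that Lemma 3 provides for this sum. The total weight is thereby multiplied by at most $1/2+1/8$. There is always a state with $\tau=\tau^*$ and $u^*\in L$, and it has weight at least 1. Hence there are at most $D/\log(8/5)\le3D$ mistakes.

*Arbitrary weights.* A state is now a tuple $(\tau,L,B,J)$. Here $B=((x_1,y_1),\ldots,(x_b,y_b))$ is a list of earlier examples, and $J=(j_1,\ldots,j_b)$ is a list of distinct indices from $\{1,\ldots,k\}$. The weight of the state is $C^{\dim L}(8k)^{-b}$. With the state we associate the determinant

$$P(u)=\det\big(g^\tau_{j_\beta}(x_\alpha,u)\big)_{1\le\alpha,\beta\le b},$$

which is 1 if $b=0$. A state is deleted whenever $P$ vanishes identically on $L$. The initial states are $(\tau,G,\emptyset,\emptyset)$, again of total weight $2^D$.

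On input $x$, define for each $y\in K$

$$Q_y(u)=\det\begin{pmatrix}
g^\tau_{j_1}(x_1,u)&\cdots&g^\tau_{j_b}(x_1,u)&y_1\\
\vdots&&\vdots&\vdots\\
g^\tau_{j_1}(x_b,u)&\cdots&g^\tau_{j_b}(x_b,u)&y_b\\
g^\tau_{j_1}(x,u)&\cdots&g^\tau_{j_b}(x,u)&y
\end{pmatrix}.$$

This is an exponential sum with at most $(k+1)!$ terms. Since $Q_y=Q_0+yP$, there is at most one $y$ for which $Q_y$ vanishes identically on $L$. If there is one, the state votes for it.

After a mistake with true value $y$, each state is replaced by the following states:

1. The state itself if it voted for $y$. Otherwise, the states $(\tau,L',B,J)$, where $L'$ runs through the pieces that Lemma 3 provides for $Q_y$ on $L$.
2. For each $j\notin J$, the state obtained by appending $(x,y)$ to $B$ and $j$ to $J$.

The states of the first kind have at most $1/2+1/8$ of the previous total weight. Those of the second kind have at most $k/(8k)=1/8$ of it. Thus each mistake multiplies the total weight by at most $3/4$.

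We claim that there is always a state with $\tau=\tau^*$, $u^*\in L$, and $P(u^*)\ne0$. This holds initially, and such a state is never deleted. Consider such a state when a mistake occurs. If $Q_y(u^*)=0$, then one of its successors of the first kind has the required properties.

Suppose instead that $Q_y(u^*)\neq0$. All entries in the last column of the matrix are values of the target. By linearity in this column,

$$Q_y(u^*)=\sum_{j\notin J}c_j^*\,P_j(u^*),$$

where $P_j$ is the determinant associated with the successor of the second kind for the index $j$. The indices $j\in J$ contribute nothing, since they produce a repeated column. Hence $P_j(u^*)\ne0$ for some $j\notin J$, which proves the claim.

The total weight therefore never falls below $(8k)^{-k}$. By (1), the number of mistakes is at most

$$\frac{D+k\log(8k)}{\log(4/3)}\le\frac{6D}{5\log(4/3)}\le3D.$$ □

It remains to find a representation for higher-order units. The types take care of zero inputs and of roots of unity.

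*Proof of Theorem 1.* A type assigns to each pair $(j,l)$, where $1\le j\le k$ and $1\le l\le n$, a symbol $\tau_{jl}\in\{*,0,\ldots,\omega-1\}$. There are $N=(\omega+1)^{nk}$ types. Let $G=\mathbb Z^{nk}$. Put $g_j^\tau(x,u)=0$ if $x_l=0$ for some $l$ with $\tau_{jl}\neq*$. Otherwise, put

$$g_j^\tau(x,u)=\prod_{l:\ \tau_{jl}\ne*}x_l^{\tau_{jl}}\,(x_l^{\omega})^{u_{jl}}.$$

For fixed $x$ this is a constant multiple of a character.

Given exponents $w_{jl}$, choose $\tau_{jl}=*$ where $w_{jl}=0$, and write $w_{jl}=\tau_{jl}+\omega u_{jl}$ elsewhere. Then $x^{w_j}=g_j^\tau(x,u)$ for every $x\in K^n$. Thus $\mathcal H_{n,k}(K)$ has a representation with $k$ terms, $N$ types, and rank $nk$. The theorem follows from Lemmas 6 and 7. □

### 3.2 Units with Floating-Point Weights

The factorial in Theorem 1 comes from eliminating the weights by determinants. Floating-point weights can instead be absorbed into the types and the characters.

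**Theorem 8.** *The graph dimension and the mistake bound of $\mathcal H^p_{n,k}$ are at most*

$$3\big(nk\log3+(p+2)k+(n+1)k\log C(k+1)\big)=O\big(nk^6\log(k+1)+kp\big).$$

*Proof.* Write $c_j=a_j2^{\epsilon_j}4^{u_{j0}}$ with $\epsilon_j\in\{0,1\}$ and $u_{j0}\in\mathbb Z$. In the representation from the proof of Theorem 1, add the pairs $(a_j,\epsilon_j)$ to the type, add the coordinates $u_{j0}$ to the group, and multiply $g_j^\tau$ by $a_j2^{\epsilon_j}4^{u_{j0}}$.

The result is a representation with fixed weights, rank $(n+1)k$, and at most $3^{nk}2^{(p+2)k}$ types. Lemmas 6 and 7 apply with $t=k+1$. □

### 3.3 Product Units

On positive inputs the exponents need not be integers. It suffices that they come from a group of finite rank.

**Corollary 9.** *Let $A$ be an additive subgroup of $\mathbb R$ of finite rank $s\geq1$. Consider the functions $\sum_{j=1}^kc_jx^{w_j}$ on positive real inputs, with $c_j\in\mathbb R$ and $w_j\in A^n$. Their graph dimension and mistake bound are at most $3snk\log C((k+1)!)$. In particular, $s=1$ for arbitrary rational exponents.*

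*Proof.* Use a single type, the group $G=A^{nk}$ of rank $snk$, and $g_j(x,u)=x^{u_j}$. Then apply Lemmas 6 and 7. □

### 3.4 Thresholded Units with Few Output Values

Let $\mathrm{sgn}(y)=1$ for $y\ge0$ and $\mathrm{sgn}(y)=0$ otherwise.

**Corollary 10.** *Suppose $\mathcal F\subseteq\mathcal H_{n,k}(\mathbb R)$ and the functions $\mathrm{sgn}\circ f$, for $f\in\mathcal F$, shatter a finite set $S\subseteq\mathbb R^n$. If the members of $\mathcal F$ take at most $R$ different values at each point of $S$, then*

$$|S|\le3nk\log\big(3C((k+1)!)\big)+4nk\log R.$$

*Proof.* Let $d=nk$ and $m=|S|$, and let $D$ belong to the representation in the proof of Theorem 1. We may assume $m\ge d$. Pair each point of $S$ with $R$ values that include all values taken there. This gives $mR$ examples.

Functions inducing different dichotomies of $S$ have different agreement sets on these examples. By Lemma 6,

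$$2^m\le2^{D+d(k+1)}(emR/d)^{2d}.$$

Inequalities (1) and (2) yield $m\le3D+4d\log R$. □

For fixed $k$, any construction that shatters superlinearly many points must therefore use an unbounded number of output values. The constructions of Schmitt (2000, Section 5.1) for higher-order units use two.

## 4 Lower Bounds

### 4.1 Real Inputs

The following is a simplified form of a construction of Schmitt (2000, Theorem 23). We include it to show that it applies to exact values.

**Proposition 11.** *For $n>k$ and $p\geq1$, the graph dimension and the mistake bound of $\mathcal H^p_{n,k}$, and hence of $\mathcal H_{n,k}(\mathbb R)$, are at least $k(n-k)$.*

*Proof.* Call the variables $x_1,\ldots,x_{n-k},z_1,\ldots,z_k$. For sets $S_1,\ldots,S_k\subseteq\{1,\ldots,n-k\}$ consider the unit

$$\sum_{j=1}^kz_j\prod_{i\in S_j}x_i .$$

For each pair $(i,j)$ take the input with $x_i=-1$, all other $x$-variables 1, $z_j=1$, and all other $z$-variables 0. The output is $-1$ if $i\in S_j$, and 1 otherwise.

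Thus every assignment of values $\pm1$ to these $k(n-k)$ inputs occurs. Labeling all inputs with 1 gives the bound on the graph dimension. An adversary can present the inputs in turn and answer each with a value different from the prediction. □

### 4.2 Roots of Unity

**Proposition 12.** *Suppose $K$ contains a root of unity whose order is a product of $\ell$ primes, counted with multiplicity. Then $\mathrm M(\mathcal H_{n,1}(K))\ge n\ell$.*

*Proof.* There are integers $1=q_0<q_1<\cdots<q_\ell$, each dividing the next, and elements $\zeta_s\in K$ of order $q_s$. The target will be a monomial $x^w$.

For each coordinate $i$ and for $s=1,\ldots,\ell$, the adversary presents the input with $\zeta_s$ in position $i$ and 1 elsewhere. The earlier answers fix only the residue of $w_i$ modulo $q_{s-1}$. This residue has at least two extensions modulo $q_s$, and they give different values $\zeta_s^{w_i}$. The adversary chooses one that differs from the prediction. □

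**Corollary 13.** *(a) For every fixed $k\geq1$, the graph dimension and the mistake bound of $\mathcal H_{n,k}(\mathbb R)$ are $\Theta(n)$.*

*(b) Let $K$ have characteristic zero and let $n,k\ge1$. Then $\mathrm M(\mathcal H_{n,k}(K))$ is finite if and only if $K$ contains finitely many roots of unity.*

*Proof.* Part (a) follows from Theorem 1 and Proposition 11. In part (b), sufficiency is Theorem 1. If $K$ has infinitely many roots of unity, then $K^*$ contains arbitrarily long strictly increasing chains of finite subgroups. These subgroups are cyclic, so Proposition 12 applies with arbitrarily large $\ell$. □

## 5 Summary and Conclusions

We have shown that a higher-order unit with a fixed number of monomials can be learned from exact values with a number of examples, and of mistakes, that is linear in the number of inputs and independent of the order. Table 1 lists the bounds.

| Inputs | Exponents | Weights | Bound | Reference |
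|---|---|---|---|---|
| real | integer | real | at most $(k+1)^{O(k)}n$ | Theorem 1 |
| real | integer | $p$-bit mantissa | $O(nk^6\log(k+1)+kp)$ | Theorem 8 |
| positive real | rational | real | at most $(k+1)^{O(k)}n$ | Corollary 9 |
| $0,\pm1$ | $0,1$ | $1$ | at least $k(n-k)$ | Proposition 11 |
| complex | integer | $1$ | infinite mistake bound | Proposition 12 |

Table 1: Bounds for learning $k$ monomials in $n$ variables from exact values. The first four rows hold for both the graph dimension and the mistake bound.

The results are information-theoretic. Any hypothesis that fits the random examples will do, but we give no efficient way of finding one. The on-line strategy uses the cosets of Lemma 3, and Theorem 2 bounds their number without providing a method to compute them.

Two questions stand out. The first concerns the dependence on $k$. Our bounds improve on $O(n^2k^4)$ only when $n$ is large compared with $k$. For floating-point weights, an improvement of Theorem 2 would carry over directly. For arbitrary weights, even a bound that is linear in $n$ and polynomial in $k$ remains open.

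The second is whether the VC dimension of thresholded units is also linear in $n$ for fixed $k$. On positive inputs, strict inequalities cannot distinguish integer from real exponents, because real exponents can be approximated by rational ones and the denominators moved into the inputs. The finite rank on which our proofs rest thus appears to be of no help there, and a different idea seems to be needed.

## References

Amoroso, F. and Viada, E. (2009). Small points on subvarieties of a torus. *Duke Mathematical Journal*, 150:407–442.

Auer, P. and Long, P. M. (1999). Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181.

Ben-Or, M. and Tiwari, P. (1988). A deterministic algorithm for sparse multivariate polynomial interpolation. In *Proceedings of the 20th Annual ACM Symposium on Theory of Computing*, pages 301–309.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965.

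Chase, H. and Freitag, J. (2019). Model theory and machine learning. *Bulletin of Symbolic Logic*, 25:319–332.

Durbin, R. and Rumelhart, D. (1989). Product units: A computationally powerful and biologically plausible extension to backpropagation networks. *Neural Computation*, 1:133–142.

Evertse, J.-H., Schlickewei, H. P., and Schmidt, W. M. (2002). Linear equations in variables which lie in a multiplicative group. *Annals of Mathematics*, 155:807–836.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176.

Karpinski, M. and Werther, T. (1993). VC dimension and uniform learnability of sparse polynomials and rational functions. *SIAM Journal on Computing*, 22:1276–1285.

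Khovanskiĭ, A. G. (1991). *Fewnomials*. American Mathematical Society, Providence, RI.

Laurent, M. (1984). Équations diophantiennes exponentielles. *Inventiones Mathematicae*, 78:299–327.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108:212–261.

Lotz, M. and Natarajan, A. (2026). Khovanskii's Bezout-type theorem for Pfaffian functions: A self-contained proof, and applications. arXiv:2607.29267.

Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning*, 4:67–97.

Pillay, A. (1998). The model-theoretic content of Lang's conjecture. In Bouscaren, E., editor, *Model Theory and Algebraic Geometry*, volume 1696 of *Lecture Notes in Mathematics*, pages 101–106. Springer, Berlin.

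Rémond, G. (2002). Sur les sous-variétés des tores. *Compositio Mathematica*, 134:337–366.

Schmitt, M. (2000). On the complexity of computing and learning with multiplicative neural networks. *Electronic Colloquium on Computational Complexity*, Report No. 86.
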